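# LIMITS OF EXPLICIT SOLUTIONS FOR INTERVAL CONE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolkowicz solved the program

$$(ICP)\quad \text{maximize } \langle c,y\rangle \quad\text{subject to}\quad l\preceq y\preceq u$$

explicitly for the Loewner order. We determine how far two forms of his solution extend to the order of a finite dimensional proper cone $K$, with $u-l\in\operatorname{int}K$.

First, suppose that $K$ is not a symmetric cone, or that it has an exceptional summand. Then no such interval can be approximated arbitrarily well by affine images of Loewner intervals, however large the matrices. The gap depends on the cone and the interval.

Second, consider formulas that obtain the optimal value, less $\langle c,l\rangle$, from a linear change of $c$, one projection onto a convex cone in the same space, and a linear functional. They exist for almost all intervals if and only if $K$ is symmetric. If they exist for a set of intervals of positive measure, then $K$ is the direct sum of a symmetric cone and a polyhedral cone.

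**Key words:** Interval programming, explicit solutions, symmetric cones, Moreau decomposition, extended formulations.

**AMS Subject Classification:** Primary 90C25, Secondary 90C22, 17C20, 46L10, 52A20.

## 1 INTRODUCTION

Our subject is the interval cone program

$$\textbf{(ICP)}\qquad\begin{array}{ll}\text{maximize}&\langle c,y\rangle\\ \text{subject to}& l\preceq y\preceq u,\end{array}$$

where: $c,y,l,u$ lie in a Euclidean space $V$ of dimension $n$; $K\subset V$ is a *proper* cone, i.e. closed, convex, pointed and with interior; and $x\preceq y$ means $y-x\in K$. We assume throughout that $e=u-l\in\operatorname{int}K$. (Otherwise $K$ can be replaced by the minimal face containing $e$.) The optimal value is $\langle c,l\rangle+v_e(c)$, where

$$v_e(c)=\max\{\langle c,y\rangle: y\in[0,e]\},\qquad [0,e]=K\cap(e-K).$$

Ben-Israel and Charnes [6] solved (ICP) for the orthant. Wolkowicz [17] solved it for the positive semidefinite cone in the space $\mathcal S^m$ of real symmetric matrices; see [16] for a related class. Both [6] and [17] allow an onto operator in the constraint and then eliminate it. The solution in [17] gives

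$$v_E(C)=\operatorname{trace}\,(E^{1/2}CE^{1/2})_+,\tag{1.1}$$

where the subscript denotes projection onto the positive semidefinite cone. Solutions of this kind serve as subroutines. Silvestri and Reinelt [13] extend the LP-Newton method to cones for which (ICP) is easy. They relate (ICP) to the Moreau decomposition, and they treat the second order and semidefinite cones.

There are two natural ways to carry (1.1) to another cone.

1. *Keep the semidefinite cone and add variables.* One writes $[0,e]$, exactly or approximately, as an affine image of a Loewner interval.
2. *Keep the dimension and change the projection.* One looks for a formula $v_e(c)=\langle w,\Pi_D(Tc)\rangle$. Here $T$ is linear and $\Pi_D$ is the projection onto a closed convex cone $D\subset V$. All of $w,D,T$ may depend on $e$.

A cone is *symmetric* if it is self-dual in some inner product and its automorphisms act transitively on its interior. These are the cones of squares of Euclidean Jordan algebras [8]. We call a symmetric cone *special* if the exceptional cone of $3\times3$ octonionic matrices is not a direct summand. The spectral theorem shows that the first approach works for special symmetric cones and the second for all symmetric cones. We prove the converses.

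The closest result we know for the first approach is due to Müller and Garner [11], and is related to the theorem of Effros and Størmer [7] on positive projections. In our terms, they obtain a special symmetric cone from an order preserving linear image that also has an order preserving linear right inverse. They study approximate pairs of such maps as well. An extended formulation need not have such a right inverse, and we assume none.

The second approach leads to the *trace vectors* of Bellissard and Iochum [5], which also appear in [3]. The Jordan structure is obtained in [5] under a facial homogeneity assumption. Barnum and Hilgert [4] obtain it from spectral decompositions together with a strong transitivity assumption. We assume neither symmetries nor spectral decompositions.

The main results are Theorems 2.1 and 2.2. The first gives an approximation gap, independent of the order of the matrices, for every interval with interior in every proper cone that is not special symmetric. The second shows that a projection formula is available for almost all $e$ only when $K$ is symmetric. Section 3 contains two examples that limit any strengthening of these statements.

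## 2 THEORETICAL RESULTS

We write $K^+=\{s:\langle s,y\rangle\ge0\ \ \forall y\in K\}$ for the *polar cone*. The range of the objective over the feasible set has length $N_e(c)=v_e(c)+v_e(-c)$. By conic duality,

$$N_e(c)=\max_{-e\preceq y\preceq e}\langle c,y\rangle=\min\{\langle e,s_1+s_2\rangle: s_2-s_1=c,\ s_1,s_2\in K^+\}.\tag{2.1}$$

The minimum is attained, since Slater's condition holds. The function $N_e$ is a norm, and it equals $\langle e,\cdot\rangle$ on $K^+$.

A *semidefinite model with factor* $\lambda\ge1$ is an affine image $Z$ of a Loewner interval $\{Y\in\mathcal S^m:L\preceq Y\preceq U\}$ such that

$$[0,e]\subset Z\subset \tfrac12e+\lambda\left([0,e]-\tfrac12e\right).$$

Let $\delta(K,e)$ be the infimum of the factors of all models, over all $m$.

By (1.1), the range of $\langle c,\cdot\rangle$ over $Z$ has length $\|Tc\|_1$, where $T:V\to\mathcal S^m$ is linear and $\|\cdot\|_1$ is the trace norm. A model therefore gives

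$$N_e(c)\le\|Tc\|_1\le\lambda N_e(c),\qquad\forall c\in V.\tag{2.2}$$

Conversely, (2.2) gives the model $Z=\frac12e+T^*[-\frac12I,\frac12I]$. The number $\delta$ is invariant under linear isomorphisms of the pair $(K,e)$.

To let $m$ tend to infinity we use normal functionals on a von Neumann algebra $M$. The following facts are in [14, Chapter III].

- A positive normal functional $\phi$ has a support projection $s(\phi)$. It is *faithful* if $s(\phi)=1$.
- Positive normal functionals $\phi,\psi$ have orthogonal supports if and only if $\|\phi-\psi\|=\|\phi\|+\|\psi\|$.
- Every Hermitian normal functional is uniquely a difference $\phi_+-\phi_-$ of such an orthogonal pair.

For self-adjoint $a\in M$, we write $a\phi a$ for the functional $y\mapsto\phi(aya)$.

**Lemma 2.1** *Let $W\ne\{0\}$ be a finite dimensional real space of Hermitian normal functionals on $M$. Suppose that $\phi\in W$ implies $\phi_+\in W$. Then the cone $W_+$ of positive elements of $W$ is a special symmetric cone.*

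**Proof.** We have $W=W_+-W_+$. Every element of $W_+$ is dominated by a multiple of any given interior point. We restrict $M$ to the common support of the interior points, so that all of them are faithful. Let $\mathcal Q=\{s(x):x\in W_+\}$.

Fix $x\in W_+$, and put $P=s(x)$ and $Q=1-P$. We first show that, for $h\in\operatorname{int}W_+$,

$$(h-tx)_+\to QhQ\quad\text{in norm, as }t\to\infty.\tag{2.3}$$

Let $q_t$ be the support of $(h-tx)_+$. Then $(h-tx)_+=q_t(h-tx)q_t$, and

$$h(q_t)-t\,x(q_t)=\|(h-tx)_+\|\ge(h-tx)(Q)=h(Q).\tag{2.4}$$

Hence every $\sigma$-weak cluster point $y$ of $q_t$ satisfies $0\le y\le1$, $x(y)=0$ and $h(y)\ge h(Q)$. The first two conditions give $y\le Q$. The third then gives $y=Q$, since $h$ is faithful. So $q_t\to Q$ $\sigma$-weakly, and

$$h((q_t-Q)^2)=h(q_t-q_tQ-Qq_t+Q)\to0.$$

By the Cauchy–Schwarz inequality, $q_thq_t\to QhQ$ in norm. By (2.4),

$$\|t\,q_txq_t\|=t\,x(q_t)\le h(q_t)-h(Q)\to0.$$

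This proves (2.3).

The interior points span $W$, so $QWQ\subset W$. Since $QhQ$ has support $Q$, we have $Q\in\mathcal Q$, and therefore $PWP\subset W$ as well. Thus

$$\phi\mapsto(P-Q)\phi(P-Q)=2P\phi P+2Q\phi Q-\phi$$

is a linear involution of $W$. It preserves the compact convex set $\{\phi\in W_+:\phi(1)=1\}$, so it fixes the centroid $\tau$ of that set. The functional $\tau$ is faithful, and $\tau=P\tau P+Q\tau Q$. Hence

$$\tau(Py)=\tau(yP)=(P\tau P)(y),\qquad\forall y\in M,\ P\in\mathcal Q.\tag{2.5}$$

Let $J$ be the real span of $\mathcal Q$, and note that $1\in J$. Put $\tau_X(y)=\tau(Xy)$. By (2.5), $X\mapsto\tau_X$ maps $J$ into $W$. This map is one-to-one on all self-adjoint $X\in M$, because $\tau_X(X)=\tau(X^2)$. An element $\phi\in W$ that vanishes on $J$ vanishes at $s(\phi_+)$ and $s(\phi_-)$, and so is zero. Thus $\dim W\le\dim J$, and the map is a bijection from $J$ onto $W$.

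The elements $X$ with $\tau(Xy)=\tau(yX)$ for all $y$ form a von Neumann subalgebra, which contains $J$ by (2.5). So, for $X\in J$, the functionals $\tau_{X_\pm}=X_\pm^{1/2}\tau X_\pm^{1/2}$ are positive and have orthogonal supports. Therefore

$$(\tau_X)_\pm=\tau_{X_\pm}.\tag{2.6}$$

The hypothesis on $W$ now gives $X_+\in J$. For $0\le X\in J$ it follows that

$$X^2=2\int_0^{\|X\|}(X-t1)_+\,dt\in J.$$

Adding multiples of $1$ shows that $J$ is closed under all squares. So $J$ is a finite dimensional formally real, hence Euclidean, Jordan algebra. It has no exceptional summand, since the exceptional algebra embeds in no associative algebra [9]. By (2.6), $W_+$ is the image of its cone of squares. □

We can now prove the lower bound.

**Theorem 2.1** *Let $K$ be a proper cone and $e\in\operatorname{int}K$. If $K$ is a special symmetric cone, then $[0,e]$ is an affine image of a Loewner interval. Otherwise*

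$$\delta(K,e)>1.$$

**Proof.** A special symmetric cone is isomorphic to the cone of positive semidefinite elements of a Jordan subalgebra $J\subset\mathcal S^m$ with $I\in J$, see [8, 9]. By homogeneity we may take $e=I$. Since $J$ contains $\operatorname{sign}(c)$ for each $c\in J$, we have $N_I(c)=\|c\|_1$. This is (2.2) with $\lambda=1$.

Now suppose that $\delta(K,e)=1$. Choose maps $T_k:V\to\mathcal S^{m_k}$ that satisfy (2.2) with $\lambda_k\to1$. Let $\mathcal A$ be the $C^*$-algebra of bounded sequences $a=(a_k)$ of complex $m_k\times m_k$ matrices. Fix a free ultrafilter $\omega$, and set

$$(Tc)(a)=\lim_\omega\operatorname{trace}\,(T_kc)\,a_k.$$

This is a Hermitian functional, linear in $c$. Its norm is at most $N_e(c)$, and the choice $a_k=\operatorname{sign}(T_kc)$ gives equality. We regard it as a normal functional on $M=\mathcal A^{**}$.

We next make $T$ positive on $K^+$. Fix $c_0\in\operatorname{int}K^+$. Let $P=s((Tc_0)_+)$ and $S=2P-1$. The linear function $\langle e,c\rangle-(Tc)(S)$ is nonnegative on $K^+$ and vanishes at $c_0$, so it is identically zero. For $c\in K^+$, the functional $\phi=Tc$ therefore satisfies $\phi(S)=\|\phi\|$. This forces $\phi_+(1-P)=\phi_-(P)=0$, and hence

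$$\phi(S\,\cdot)=\phi_++\phi_-\ge0.$$

Replace $Tc$ by $(Tc)(S\,\cdot)$. Norms are unchanged, since $S$ is unitary. The new map is positive on $K^+$, so all its values are Hermitian.

For any $c$, let $s_1,s_2$ be optimal in (2.1). Then

$$\|Ts_2-Ts_1\|=N_e(c)=\|Ts_2\|+\|Ts_1\|.$$

By uniqueness, $(Tc)_+=Ts_2$ and $(Tc)_-=Ts_1$. So $W=T(V)$ satisfies the hypothesis of Lemma 2.1, and $W_+=T(K^+)$. Thus $K^+$ is a special symmetric cone, and so is $K$. □

**Remark 2.1** *For a homogeneous cone, $\delta(K,e)$ does not depend on $e$. For example, the positive semidefinite tridiagonal $3\times3$ matrices form a homogeneous cone that is not symmetric. Its interval programs are those of [17] with an operator that is not onto. Theorem 2.1 gives a single constant greater than 1 that bounds from below the factor of every reformulation with an onto operator. The theorem also applies to every interval with interior in the exponential cone, in the exceptional cone, and in any nonsimplicial polyhedral cone.*

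**Remark 2.2** *Standard results show that the largest gap in dimension $n$ has order $\sqrt n$. The matrix $\begin{bmatrix}0&c\\c^t&0\end{bmatrix}$ has trace norm $2\|c\|$, so John's theorem gives $\delta\le\sqrt n$. For $K=\{(t,x):\sum|x_i|\le t\}$ and $e=(1,0)$, the norm $N_e$ is the maximum norm. By [15], there is an absolute constant $\gamma$ such that*

$$\Big(\sum\|A_i\|_1^2\Big)^{1/2}\le\gamma\operatorname*{Average}_{\pm}\Big\|\sum\pm A_i\Big\|_1$$

*for matrices of any order. Applying this to the images of the unit vectors in (2.2) gives $\delta\ge\sqrt n/\gamma$.*

We turn to the second approach. Let $\mathcal E(K)$ be the set of $e\in\operatorname{int}K$ for which there are a linear map $T:V\to V$, a closed convex cone $D\subset V$ and a vector $w$ with

$$v_e(c)=\langle w,\Pi_D(Tc)\rangle,\qquad\forall c\in V.\tag{2.7}$$

The *Moreau decomposition* [10] writes each $c$ uniquely as $c_+-c_-$, with $c_+\in D$, $c_-\in D^+$ and $c_+\perp c_-$. Here $c_+=\Pi_D(c)$.

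Suppose that $K$ is self-dual. The *complementary face* of an exposed face $F$ is $F^c=K\cap F^\perp$, and $F^{cc}=F$. The convex cone of *trace vectors* is

$$\mathcal T(K)=\bigcap\{F+F^c:\ F\text{ an exposed face of }K\}.$$

It depends on the inner product. For an orthogonal sum, $\mathcal T(K_1\oplus K_2)=\mathcal T(K_1)\oplus\mathcal T(K_2)$.

**Lemma 2.2** *A vector $e\in\operatorname{int}K$ lies in $\mathcal E(K)$ if and only if there is an inner product in which $K$ is self-dual and $e\in\mathcal T(K)$.*

**Proof.** Suppose that (2.7) holds. Since $N_e$ is a norm, $T$ is invertible. Replacing $(K,e)$ by its image under $(T^*)^{-1}$ amounts to a change of inner product, and allows us to take $T=I$. Put $Z=[0,e]$.

The function $v_e$ equals $\langle w,\cdot\rangle$ on $D$ and vanishes on $-D^+$. Since $N_e$ is a norm, neither cone contains a line. So both have interior. The same two facts give

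$$Z\subset D,\qquad w-Z\subset D^+.$$

For $c\in\operatorname{int}D$, a maximizer $y\in Z$ satisfies $\langle c,w-y\rangle=0$, so $w=y\in Z$. Then $e-w\in Z\subset D$ and $w-e\in D^+$. Hence $w=e$.

Every $y\in D\cap(e-D^+)$ satisfies

$$\langle c,y\rangle=\langle c_+,e\rangle-\langle c_+,e-y\rangle-\langle c_-,y\rangle\le\langle c_+,e\rangle,\qquad\forall c.\tag{2.8}$$

The right side is $v_e(c)$, so $y\in Z$. Using $Z=e-Z$, we get

$$Z=D\cap(e-D^+)=D^+\cap(e-D).$$

Since $\frac12e\in\operatorname{int}Z$, the point $e$ is interior to both $D$ and $D^+$. The cone generated by $Z$ therefore equals both of them. Thus $K=D=D^+$.

Given an exposed face $F$, take $c=x-z$, with $x$ and $z$ in the relative interiors of $F$ and $F^c$. A maximizer $y$ gives equality in (2.8). Hence $y\in F^{cc}=F$ and $e-y\in F^c$.

Conversely, let $K$ be self-dual and $e\in\mathcal T(K)$. Take $D=K$. Given $c$, let $F=K\cap c_-^\perp$, and choose $y\in F$ with $e-y\in F^c$. Then $y$ is feasible and gives equality in (2.8). So $v_e(c)=\langle e,\Pi_K(c)\rangle$. Returning to the original inner product gives (2.7). □

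**Remark 2.3** *In contrast with Theorem 2.1, one interval does not determine the type of the cone. Neither does an open set of intervals. Let $K$ be generated by*

$$a_j=\left(1,\ \rho\cos\tfrac{2\pi j}5,\ \rho\sin\tfrac{2\pi j}5\right),\qquad\rho^2=1/\cos\tfrac\pi5,\qquad j\bmod5.$$

*The facet generated by $a_{j+2},a_{j+3}$ has inner normal $a_j$, so $K$ is self-dual, see [2]. The cone $\mathcal T(K)$ is the intersection of the five cones generated by the triples $a_j,a_{j+2},a_{j+3}$. Its cross section is the small pentagon cut out by the diagonals. So $\mathcal E(K)$ has interior, although $K$ is not symmetric.*

The next two lemmas show that polyhedral summands are the only source of such examples. We use the fact that a proper cone is the closed convex hull of its exposed rays [12, Section 18].

**Lemma 2.3** *If $K$ is self-dual and $\mathcal T(K)$ has interior, then $K$ is polyhedral.*

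**Proof.** Let $\mathcal T(K)$ contain a ball with center $f$ and radius $r$, and let $F$ be an exposed face. Reflecting in $\operatorname{span}F$ shows that $F-F^c$ contains a ball of radius $r$ whose center has norm $\|f\|$. The projection $\Pi_K$ maps the interior of $F-F^c$ into the relative interior of $F$. So the open balls belonging to different faces are disjoint. They lie in a bounded set, and hence there are only finitely many exposed faces. □

For a self-dual cone $K$, let $G$ be the identity component of its automorphism group, and let $\mathfrak g$ be the Lie algebra of $G$. Both are closed under adjoints. In particular, the orthogonal projection onto a $G$-invariant subspace commutes with $G$. Let $\mathfrak p$ be the space of self-adjoint elements of $\mathfrak g$, and note that $I\in\mathfrak p$. We need two published results.

**(a)** [8, Theorem III.3.1 and Chapter IV] Let a cone in a Euclidean space $W$ be self-dual and homogeneous. Then it is the cone of squares of a Euclidean Jordan product whose multiplication operators are exactly the self-adjoint elements of the Lie algebra of its automorphism group. Each extreme ray contains a primitive idempotent $x$. Multiplication by $x$ has eigenvalues in $\{0,\frac12,1\}$, and the eigenspace for $1$ is $\mathbb Rx$.

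**(b)** [1] For proper cones $C_1,C_2$, let $C_1\odot C_2$ be the closed convex cone generated by the tensors $x_1\otimes x_2$ with $x_i\in C_i$. If $C_1\odot C_2=(C_1^+\odot C_2^+)^+$, then $C_1$ or $C_2$ is simplicial.

**Lemma 2.4** *Let $K$ be self-dual, $H=\operatorname{span}\mathcal T(K)$, and $e\in\mathcal T(K)\cap\operatorname{int}K$. Suppose that*

$$\mathfrak pe+H=V.\tag{2.9}$$

*Then $K$ is the orthogonal sum of a symmetric cone and a polyhedral cone.*

**Proof.** We first place each exposed ray in a symmetric cone, and then assemble these cones.

Let $X\in\mathfrak g$. If $x,z\in K$ are orthogonal, then $\langle\exp(tX)x,z\rangle$ is minimal at $t=0$, so $\langle Xx,z\rangle=0$. Now let $x$ generate an exposed ray $F$. Writing a trace vector $f$ as an element of $F+F^c$ gives

$$\langle f,Xx\rangle=\langle f,x\rangle\,\frac{\langle x,Xx\rangle}{\|x\|^2}.\tag{2.10}$$

By linearity, (2.10) holds for all $f\in H$. It also holds at each point $x(t)=\exp(tX)x$, since these points generate exposed rays. It is then a homogeneous linear differential equation for $\langle f,x(t)\rangle$. The exponentials generate $G$, so

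$$f\in H,\ f\perp x\quad\Longrightarrow\quad f\perp W,\qquad\text{where } W=\operatorname{span}Gx.$$

Let $P$ be the orthogonal projection onto $W$. Since $H=\mathbb Re+(H\cap x^\perp)$, we have $PH=\mathbb RPe$. Applying $P$ to (2.9) yields

$$\mathfrak p\,Pe=W.\tag{2.11}$$

The cone $K_W=K\cap W$ is proper in $W$. Let $\Omega$ be the interior of its polar cone in $W$. Then $G$ acts on $\Omega$, and $Pe\in\Omega$. By (2.11), the orbit of $Pe$ is open.

The action preserves the Thompson metric $\log\min\{\lambda:\lambda^{-1}y\le z\le\lambda y\}$ of $\Omega$, which induces the usual topology. So the orbit contains a ball of one fixed radius about each of its points. It is therefore also closed in $\Omega$, and equals $\Omega$. The interior of $K_W$ is a nonempty invariant subset of $\Omega$, so it too equals $\Omega$. Thus $K_W$ is self-dual in $W$, and $G$ is transitive on its interior.

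By (2.11), the restrictions of the elements of $\mathfrak p$ to $W$ form a space of dimension at least $\dim W$. By (a), they are all the multiplication operators. Scale $x$ to be idempotent, and let $X\in\mathfrak p$ restrict to multiplication by $x$. As $t\to\infty$, the maps $\exp(t(X-I))\in G$ converge on $W$ to the orthogonal projection $R$ onto $\mathbb Rx$. This has two consequences.

1. *Every operator on $W$ that commutes with $G$ is scalar.* Such an operator commutes with $R$, so it has $x$ as an eigenvector, and $Gx$ spans $W$. In particular, $W$ is irreducible.
2. *The only $G$-invariant self-dual cones in $W$ are $\pm K_W$.* Such a cone $C$ is invariant under $R$, so it contains $x$ or $-x$, say $x$. Then $C\cap K_W$ contains $Gx$, and hence an interior point of $K_W$. Transitivity gives $C\supset K_W$, and self-duality gives equality.

As $x$ varies, the spaces $W$ span $V$. Two of them are orthogonal unless they are isomorphic as $G$-modules, because the projection of one into the other commutes with $G$. Grouping them by isomorphism type gives an orthogonal sum $V=\bigoplus V_\alpha$. Every exposed ray lies in one summand. So $K=\bigoplus K_\alpha$, where $K_\alpha=K\cap V_\alpha$ is self-dual in $V_\alpha$.

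Fix $\alpha$ and one of its spaces $W$. The space $V_\alpha$ is an orthogonal sum of copies of $W$. By consequence 1, we can identify it isometrically with $W\otimes\mathbb R^r$, where $G$ acts on the first factor and the irreducible subspaces are the spaces $W\otimes a$. Set

$$C=\{a\in\mathbb R^r:K_W\otimes a\subset K_\alpha\}.$$

By consequence 2, every exposed ray of $K_\alpha$ lies in $K_W\otimes a$ for some $a\in C$. So these sets generate $K_\alpha$ as a closed convex cone. Moreover,

$$a\in C\iff K_W\otimes a\subset K_\alpha^+\iff a\in C^+.$$

Thus $K_W$, $C$ and $K_\alpha=K_W\odot C$ are all self-dual. By (b), $C$ or $K_W$ is simplicial.

If $C$ is simplicial, then $K_\alpha$ is a direct sum of copies of $K_W$, and is symmetric. If $K_W$ is simplicial, then the connected group $G$ fixes its extreme rays, so $\dim W=1$. Then $G$ acts on $V_\alpha$ by scalars. Projecting (2.9) onto $V_\alpha$ shows that $\mathcal T(K_\alpha)$ spans $V_\alpha$. By Lemma 2.3, $K_\alpha$ is polyhedral. □

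We now classify the cones for which (2.7) holds on more than a null set of intervals.

**Theorem 2.2** *For a proper cone $K$, exactly one of the following holds.*

*(i) $K$ is symmetric, and $\mathcal E(K)=\operatorname{int}K$.*

*(ii) $K=K_s\oplus K_p$, where $K_s$ is symmetric or zero, and $K_p$ is a nonsimplicial polyhedral cone that is self-dual in some inner product. The polyhedral cone $\mathcal T(K_p)$ has interior and is strictly smaller than $K_p$, and*

$$\mathcal E(K)=\operatorname{int}K_s\oplus\big(\mathcal T(K_p)\cap\operatorname{int}K_p\big).\tag{2.12}$$

*(iii) $\mathcal E(K)$ has Lebesgue measure zero.*

*In particular, a formula (2.7) exists for almost all $e\in\operatorname{int}K$ if and only if $K$ is symmetric.*

**Proof.** Suppose that $K$ is symmetric. By homogeneity we may take $e$ to be the Jordan unit. If $c=\sum\lambda_iq_i$ is a spectral decomposition, then $y=\sum_{\lambda_i>0}q_i$ gives equality in (2.8), with $D=K$. So $\mathcal E(K)=\operatorname{int}K$.

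Now let $K$ be any proper cone for which $\mathcal E(K)$ is not a null set. Let $\Sigma$ be the set of inner products in which $K$ is self-dual. For $g\in\Sigma$, write $\mathcal T_g$ and $\mathfrak p_g$ for the objects defined above. Every other member of $\Sigma$ has the form $g'=g(S\,\cdot,\cdot)$, where $S$ is an automorphism of $K$ that is self-adjoint and positive definite for $g$.

The automorphism group is a closed subgroup of $GL(V)$. So, for $g'$ near $g$, we have $S=\exp(2X)$ with $X\in\mathfrak p_g$, and then $\mathcal T_{g'}=\exp(-X)\mathcal T_g$. Countably many such neighborhoods cover $\Sigma$. By Lemma 2.2, there is a $g$ for which

$$\exp(\mathfrak p_g)\,(\mathcal T_g\cap\operatorname{int}K)$$

is not a null set. We use this inner product from now on.

Apply Sard's theorem to the smooth map $(X,f)\mapsto\exp(X)f$ on $\mathfrak p\times H$, where $H=\operatorname{span}\mathcal T(K)$. Its derivative is onto at some $(X,e)$ with $e\in\mathcal T(K)\cap\operatorname{int}K$. The range of this derivative lies in $\exp(X)(\mathfrak ge+H)$. Hence $\mathfrak ge+H=V$.

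The skew-adjoint elements of $\mathfrak g$ generate orthogonal automorphisms, and these preserve $\mathcal T(K)$. So the skew-adjoint elements map $e$ into $H$. This proves (2.9), and Lemma 2.4 gives an orthogonal sum $K=K_s\oplus K_p$.

Move the one dimensional summands of $K_s$ into $K_p$. An irreducible symmetric cone of dimension greater than one has no isolated extreme ray. So the extreme rays of $K_p$ are exactly the isolated extreme rays of $K$.

Any automorphism $S$ as above permutes these finitely many rays. They therefore consist of eigenvectors of a power of $S$, and hence of the positive definite map $S$ itself. It follows that every inner product in $\Sigma$ makes $K_s$ orthogonal to $K_p$ and gives the same complementary faces in $K_p$. Thus $\mathcal T(K_p)$ is the same for all of them. Lemma 2.2, together with the first paragraph applied to $K_s$, gives (2.12). Since $\mathcal E(K)$ is not null, $\mathcal T(K_p)$ has interior.

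If $K_p$ is simplicial or zero, we are in case (i). Otherwise $\mathcal T(K_p)\ne K_p$, because the identity $K_p=F+F^c$ for every extreme ray $F$ would make the extreme rays mutually orthogonal. This is case (ii). The descriptions of $\mathcal E(K)$ show that the three cases exclude one another. □

## 3 CONCLUSION

Adding variables extends the solution (1.1) to the special symmetric cones and to no others, even if only arbitrarily good approximations are required. Changing the projection extends it, for almost all intervals, to the symmetric cones and to no others. We close with two examples.

First, the null set in Theorem 2.2(iii) can contain a whole hyperplane section of $\operatorname{int}K$. Let $K\subset\mathbb R^3$ be the closed convex cone generated by

$$a_k=\left(2^k,\ (-1)^k\sqrt{5/2},\ 2^{-k}\right),\qquad k\in\mathbb Z.$$

Its cross section is an infinite polygon inscribed in a conic. We have $\langle a_j,a_k\rangle\ge0$, with equality exactly when $j+k=\pm1$. The facet generated by $a_{1-k},a_{-1-k}$ therefore has inner normal $a_k$, and $K$ is self-dual. The two limit rays, through $(1,0,0)$ and $(0,0,1)$, are complementary faces.

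The vectors $a_k+a_{1-k}$ and $a_k+a_{-1-k}$ are positive multiples of $(2,0,1)$ and $(1,0,2)$ for every $k$. So these two are trace vectors, and so are their positive combinations. Applying the powers of the automorphism $\operatorname{diag}(2,-1,\frac12)$ gives

$$\mathcal E(K)\supset\{(s,0,t):s,t>0\}.$$

Since $K$ has infinitely many isolated extreme rays, it falls under case (iii).

Second, no restriction on $K$ survives if one may both add variables and choose the cone $D$ freely. Two extra variables suffice. Given any $K$ and $e$, choose $\epsilon>0$ so small that $\theta=\arcsin(\epsilon v_e)$ is defined and 1-Lipschitz on the unit sphere. Put $b(0)=0$ and

$$b(c)=\|c\|\,\big(\cos\theta(c/\|c\|),\ \sin\theta(c/\|c\|)\big)\in\mathbb R^2.$$

Then $\langle b(c),b(c')\rangle\ge\langle c,c'\rangle$, with equality when $c=c'$. Let $D\subset V\oplus\mathbb R^2$ be the closed convex cone generated by the vectors $(c,b(c))$. Then $(-c,b(c))\in D^+$, and

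$$(2c,0)=(c,b(c))-(-c,b(c))$$

is a Moreau decomposition. The last coordinate of $\Pi_D(2c,0)$ is therefore $\epsilon v_e(c)$. This cone merely encodes the program, which is why Theorem 2.1 restricts the cone and Theorem 2.2 restricts the dimension.

Our results concern these two kinds of formula, and are not statements about computational complexity. The gap in Theorem 2.1 comes from a limit argument, and we have no explicit estimate for it in general. We also leave open the case of one extra variable in (2.7).

## References

[1] G. AUBRUN, L. LAMI, C. PALAZUELOS, and M. PLÁVALA. Entangleability of cones. *Geom. Funct. Anal.*, 31:181–205, 2021.

[2] G.P. BARKER and J. FORAN. Self-dual cones in Euclidean spaces. *Linear Algebra Appl.*, 13:147–155, 1976.

[3] H. BARNUM, J. BARRETT, M. KRUMM, and M.P. MÜLLER. Entropy, majorization and thermodynamics in general probabilistic theories. arXiv:1508.03107, 2015.

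[4] H. BARNUM and J. HILGERT. Spectral properties of convex bodies. *J. Lie Theory*, 30:315–344, 2020.

[5] J. BELLISSARD and B. IOCHUM. Homogeneous self dual cones versus Jordan algebras. The theory revisited. *Ann. Inst. Fourier*, 28:27–67, 1978.

[6] A. BEN-ISRAEL and A. CHARNES. An explicit solution of a special class of linear programming problems. *Operations Research*, 16:1166–1175, 1968.

[7] E.G. EFFROS and E. STØRMER. Positive projections and Jordan structure in operator algebras. *Math. Scand.*, 45:127–138, 1979.

[8] J. FARAUT and A. KORÁNYI. *Analysis on Symmetric Cones.* Oxford University Press, 1994.

[9] H. HANCHE-OLSEN and E. STØRMER. *Jordan Operator Algebras.* Pitman, 1984.

[10] J.J. MOREAU. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *C.R. Acad. Sci. Paris*, 255:238–240, 1962.

[11] M.P. MÜLLER and A.J.P. GARNER. Testing quantum theory by generalizing noncontextuality. *Phys. Rev. X*, 13:041001, 2023.

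[12] R.T. ROCKAFELLAR. *Convex Analysis.* Princeton University Press, 1970.

[13] F. SILVESTRI and G. REINELT. The LP-Newton method and conic optimization. arXiv:1611.09260, 2016.

[14] M. TAKESAKI. *Theory of Operator Algebras I.* Springer, 1979.

[15] N. TOMCZAK-JAEGERMANN. The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$ $(1\le p<\infty)$. *Studia Math.*, 50:163–182, 1974.

[16] R.J. VANDERBEI and B. YANG. The simplest semidefinite programs are trivial. *Math. Oper. Res.*, 20:590–596, 1995.

[17] H. WOLKOWICZ. Explicit solutions for interval semidefinite linear programs. Technical Report CORR 93-29, University of Waterloo, 1993.
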